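# Exact Efficiency Bounds for Regression on Sparsity-Induced Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparsity-induced weak factor (sWF) model, the loading vectors are orthogonal, and the $k$th has squared norm of order $N^{\alpha_k}$ and at most $N^{\alpha_k}$ nonzero entries. We determine how much this structure can improve on principal components (PC) in estimating the coefficients $\gamma_j$ of a factor-augmented regression. We assume serially independent data, Gaussian factors and regression errors, bounded loadings, distinct exponents, and $T=N^\tau$ with $1-\alpha_r<\tau<2\alpha_r$. The idiosyncratic errors are sub-Gaussian, with unknown cross-sectional correlation. If no exponent is twice another, the local asymptotic minimax risk for $\gamma_j$ is
$$\sigma_u^2+\gamma_j^2/2+\sum_{k:\,2\alpha_k<\alpha_j}\gamma_k^2,$$
where $\sigma_u^2$ is the regression error variance. Thus the unknown rotation costs nothing, for all coefficients, exactly when $\alpha_1<2\alpha_r$. We also find the risk when more nonzero loadings are allowed. The gain from sparsity fades when their number is of order $N^{\alpha_k}\sqrt{\log N}$. In that window the exact risk is that of a bounded normal mean problem, with a radius given by a convex program. Under $\ell_1$ sparsity there is no gain.

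**Keywords.** Sparsity-induced weak factor models, Local asymptotic minimax risk, Rotation, Factor-augmented regression, Bounded normal mean.

## 1 Introduction

Factors extracted from a large panel are routinely used as regressors, and their coefficients are interpreted one by one. Uematsu and Yamagata (2021), hereafter UY, study models in which factors are weak because their loadings are sparse. They propose the SOFAR estimator and compare its error bound with that of the PC estimator. They leave open the lower bound needed to say how much sparsity can help. We give such a bound for the regression coefficients, including its constant, and show that it is attained.

### 1.1 Rotation, sparsity, and efficiency

Consider the model
$$x_t=Bf_t+e_t,\qquad y_t=\gamma'f_t+u_t,\qquad t=1,\dots,T,\tag{1}$$
where $x_t\in\mathbb R^N$, $f_t\in\mathbb R^r$, and $B=(b_1,\dots,b_r)$. The scalar $y_t$ can be a forecast target, as in Section 6.1 of UY, or any further series whose loadings $\gamma$ are of interest. The rotation is fixed by requiring that $\mathbb Ef_tf_t'=I_r$ and that $B'B$ be diagonal. The strength $\|b_k\|^2$ is of order $N_k=N^{\alpha_k}$, and $b_k$ has at most $s_k$ nonzero entries. The sWF model is the case $s_k=N_k$.

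The true factors have sample correlations of order $T^{-1/2}$, whereas the PC factors have none. With distinct exponents, PC in effect regresses each weaker factor on the stronger ones. Under the conditions of Theorem 3, the asymptotic variance of the $j$th coefficient is therefore
$$V_j^{\mathsf{PC}}=\sigma_u^2+\gamma_j^2/2+\sum_{k>j}\gamma_k^2.\tag{2}$$
The first two terms remain even if the factors are observed up to scale. The sum is the cost of the rotation. We ask how much of it sparsity can remove when the nonzero loadings may be arbitrarily small.

### 1.2 A two-factor illustration

For $r=2$, under the assumptions of Section 4, the local asymptotic minimax risk for $\gamma_1$ is $\sigma_u^2+\gamma_1^2/2$ plus the following term.

| Exponents | Number of nonzero loadings | Cost of the rotation |
|---|---|---|
| $\alpha_1>2\alpha_2$ | any $s_2\ge N_2$ | $\gamma_2^2$ |
| $\alpha_1<2\alpha_2$ | $s_2\ll N_2\sqrt{\log N}$ | $0$ |
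| $\alpha_1<2\alpha_2$ | $s_2\asymp N_2\sqrt{\log N}$ | $\gamma_2^2R(\rho_{12})$ |
| $\alpha_1<2\alpha_2$ | $s_2\gg N_2\sqrt{\log N}$ | $\gamma_2^2$ |

Here $R(\rho)\in(0,1)$ is the minimax risk for estimating $h\in[-\rho,\rho]$ from one $N(h,1)$ observation. The radius $\rho_{12}$ is defined in Section 2.

The intuition is as follows. Adding $hT^{-1/2}b_2$ to $b_1$ destroys orthogonality. To restore it, one can subtract a small multiple of $b_1$ from $b_2$, but sparsity forbids this. One can also give $b_2$ some tiny loadings on the support of $b_1$. The radius is the largest $|h|$ for which these loadings can be hidden in the noise.

### 1.3 Contributions

First, we prove a lower bound for all estimators, any fixed $r$, and any $\tau>0$ (Theorem 1). It holds with independent Gaussian data, so it also applies to larger classes that allow dependence.

Second, we construct estimators that come arbitrarily close to the bound when $1-\alpha_r<\tau<2\alpha_r$ (Theorem 2). They require serial independence. They need neither Gaussian idiosyncratic errors nor knowledge of their covariance matrix.

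Third, we show what two features of the UY model mean for efficiency. Their condition (8), $\alpha_1<2\alpha_r$, enters their analysis as a technical device. It turns out to be the boundary for eliminating the cost of the rotation (Corollary 1). They also suggest replacing exact sparsity by an $\ell_1$ restriction. This removes the entire gain (Corollary 2).

### 1.4 Related work

PC estimation of weak factors has been studied by Bai and Ng (2023), Fan et al. (2024), Wei and Zhang (2024), and Jiang et al. (2026). These papers center the estimator at a data-dependent rotation, or at factors normalized in the sample. Our target is normalized in the population, as in UY. Rotation terms like those in (2) go back to Anderson (1963). Koltchinskii et al. (2020) give efficiency bounds for principal components without sparsity. Janková and van de Geer (2021) attain the classical variance by debiased sparse PCA.

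Freyaldenhoven (2020) identifies the rotation from sparsity, and Cui et al. (2026) obtain oracle inference from a sparse rotation criterion. In linear regression, van de Geer (2019) shows that sparsity can lower an asymptotic variance. We know of no earlier efficiency bound for loadings that are both sparse and orthogonal.

The closest technical relative is estimation of a common mean under sparse mean shifts; see Cai and Jin (2010). Kotekal and Gao (2024) find the minimax rate for that problem, with a change of regime at square-root sparsity and a logarithmic gain beyond it. Both of our thresholds have their origin there. A rate does not determine the risk in the intermediate window, for which we need matching constants.

We obtain these constants by convex duality, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Unbiased estimation of an approximating polynomial follows Cai and Low (2011). For the bounded normal mean, see Casella and Strawderman (1981). For its use in combining biased and unbiased estimators, see Bickel (1984) and Armstrong et al. (2025).

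### 1.5 Organization and notational remarks

Section 2 defines the parameter space and the bound. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in the Supplementary Material.

We write $\ell=\log N$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The $k$th unit vector is $\iota_k$, and $\circ$ is the entrywise product. The variable $Z$ is standard normal, with density $\phi$.

The symbol $o_*(a)$ denotes a term that is $O_p(N^{-\varepsilon}a)$ for some $\varepsilon>0$. It absorbs powers of $\ell$. "With high probability" means with probability tending to one.

## 2 Sparsity-Induced Weak Factor Models

Fix $1\ge\alpha_1>\dots>\alpha_r>0$, positive constants $d_1,\dots,d_r$, a constant $M>\max_kd_k$, and sequences $s_k\ge N_k$. Let $\mathcal B$ be the set of $N\times r$ matrices such that $B'B$ is diagonal, $\|B\|_{\max}\le M$, and, for each $k$,
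$$\|b_k\|_0\le s_k,\qquad\left|\frac{\|b_k\|^2}{d_k^2N_k}-1\right|\le\frac1\ell,\qquad b_{kk}\ge M/2.\tag{3}$$
The last restriction fixes the signs.

For a function $\omega$, put $g_\omega(\mu)=\mathbb E\,\omega(\mu+Z)$. Let $U$ be uniform on $[-\ell^2,\ell^2]$ and independent of $Z$. For $j<k$ with $\alpha_j<2\alpha_k$, define
$$\Omega_{jk}=\sup\Big\{g_\omega'(0):\ \sup_{|\mu|\le\ell^2}|g_\omega(\mu)|\le1,\quad N_j\mathbb E\,\omega(Z)^2+N_k\mathbb E\,\omega(U+Z)^2\le N_k^2\ell^2\Big\}.\tag{4}$$
This convex program depends only on $(N,\alpha_j,\alpha_k)$. Lemma 3 shows that, for large $N$,
$$\sqrt{(2\alpha_k-\alpha_j)\log N}\le\Omega_{jk}\le9\sqrt{\log N}.\tag{5}$$

The *rotation radius* of a pair $j<k$ is
$$\rho_{jk}=\begin{cases}\displaystyle\lim_{N\to\infty}\frac{Ms_k}{d_k^2N_k\Omega_{jk}}\in[0,\infty]&\text{if }\alpha_j<2\alpha_k,\\[2mm]\infty&\text{if }\alpha_j\ge2\alpha_k.\end{cases}$$

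From now on, fix $j$ and a point $\gamma^0\in\mathbb R^r$. Let $\mathcal K=\{k>j:\rho_{jk}<\infty\}$. For $Y\sim N(h,I)$ in $\mathbb R^{\mathcal K}$, define
$$\mathcal R_j=\inf_\chi\ \sup_{|h_k|\le\rho_{jk},\,k\in\mathcal K}\mathbb E\Big\{\chi(Y)-\sum_{k\in\mathcal K}\gamma_k^0h_k\Big\}^2.\tag{6}$$
The parameter set in (6) is compact. By the minimax theorem (Wald, 1950), $\mathcal R_j$ is the largest Bayes risk, and the posterior mean under a least favorable prior attains it. We denote this rule by $\chi$. It is bounded and continuous. If every radius is zero or infinite, then $\chi=0$ and $\mathcal R_j=0$.

The efficiency bound will be
$$V_j=\sigma_u^2+(\gamma_j^0)^2/2+\sum_{k>j:\,\rho_{jk}=\infty}(\gamma_k^0)^2+\mathcal R_j.\tag{7}$$

## 3 Estimation

Split the dates into blocks $I_1$ and $I_2$ of size $n=\lfloor T/\ell\rfloor$ and a block $I_3$ of size $T_3=T-2n$.

### 3.1 Split-sample PC estimation

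Let $\hat\lambda_k$ be the $k$th largest eigenvalue of $n^{-1}\sum_{I_1}x_tx_t'$. Let $w_k$ be a corresponding eigenvector of length $\hat\lambda_k^{-1/2}$. Put $W=(w_1,\dots,w_r)$ and $\tilde f_t=W'x_t$. Write $\tilde S^{(a)}$ and $S^{(a)}$ for the averages of $\tilde f_t\tilde f_t'$ and $f_tf_t'$ over $I_a$.

Regress $x_t$ on $\tilde f_t$ over $I_2$ to obtain the $N\times r$ matrix $\hat A=(\hat a_1,\dots,\hat a_r)$. Choose the signs of the $w_k$ so that $\hat a_{kk}\ge0$. Regress $y_t$ on $\tilde f_t$ over $I_3$ to obtain $\hat\beta$, and set
$$\tilde\gamma_j=(\tilde S^{(3)}_{jj})^{1/2}\hat\beta_j+\sum_{k>j}\tilde S^{(3)}_{jk}\hat\beta_k.$$
This estimator does not use sparsity.

### 3.2 Rotation-corrected estimation

Fix $\eta\in(0,1)$. For each $k\in\mathcal K$, take an odd $\omega$ that is feasible in (4) and has $g_\omega'(0)\ge(1-\eta)\Omega_{jk}$. Such a function exists, because taking the odd part preserves feasibility and the objective. Let $g$ be the Taylor polynomial at zero, of degree $\lfloor\ell^5\rfloor$, of $\mu\mapsto g_\omega((1-\eta)\mu)$. Define
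$$\hat m_i=\sqrt{T_3}\,\hat a_{ik},\qquad\psi_i(\mu)=\mu-1\{|\hat m_i|\le\ell^2/2\}\frac{g(\mu)}{g'(0)}.$$
The polynomial $\psi_i$ stays close to the identity on $[-\ell^2,\ell^2]$. When the indicator equals one, it is also flat at the origin.

For $t\in I_3$, let $\xi_t=(x_t-\hat A\tilde f_t)\,\iota_k'(\tilde S^{(2)})^{-1}\tilde f_t\in\mathbb R^N$. Set
$$\hat\psi_i=\sum_{\mathcal A\subset I_3}T_3^{-|\mathcal A|/2}\,\psi_i^{(|\mathcal A|)}(\hat m_i)\prod_{t\in\mathcal A}\xi_{ti},\qquad Q_{jk}=\frac1{\hat\lambda_k}\sum_{i=1}^N\hat a_{ij}\hat\psi_i.\tag{8}$$
The first sum involves only elementary symmetric polynomials of degree at most $\ell^5$, which can be computed recursively.

Put $Y_k=Q_{jk}+\sqrt{T_3}\,\tilde S^{(3)}_{jk}$. This statistic will equal $\sqrt{T_3}\,S^{(3)}_{jk}$, the scaled sample covariance of two unobserved factors, plus a bounded bias. Our estimator is
$$\hat\gamma_j=\tilde\gamma_j-T_3^{-1/2}\Big\{\sum_{k\in\mathcal K}\hat\beta_kY_k-\chi(Y)\Big\}.\tag{9}$$

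The estimator uses the constants that define $\mathcal B$. It depends on $\gamma^0$ only through $\chi$, and hence not at all when every radius is zero or infinite.

## 4 Theory

Let $T=N^\tau$ with $\tau>0$, and let $N\to\infty$ with $r$ fixed and known.

**Assumption 1** (Latent factors)**.** The pairs $(f_t,u_t)$ are i.i.d. The variables $f_t\sim N(0,I_r)$ and $u_t\sim N(0,\sigma_u^2)$ are independent, with $\sigma_u>0$ fixed.

**Assumption 2** (Factor loadings)**.** The matrix $B$ belongs to $\mathcal B$, and the limits defining $\rho_{jk}$ exist. If $\alpha_j=2\alpha_k$, then $s_k/N_k\to\infty$.

**Assumption 3** (Idiosyncratic errors)**.** The vectors $e_t$ are i.i.d., centered, and independent of the factors and regression errors. They satisfy $\operatorname{Var}(e_{ti})\le1$ and $\mathbb E\exp(v'e_t)\le\exp(C_e\|v\|^2)$ for all $v$, with $C_e\ge1$ fixed.

The limits in Assumption 2 always exist along a subsequence. The variance bound in Assumption 3 fixes the units of measurement.

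Let $\mathcal P(C)$ consist of all distributions that satisfy Assumptions 1–3 and $\|\gamma-\gamma^0\|\le C/\sqrt T$. For an estimator $\check\gamma_j$, define
$$\operatorname{Risk}_C(\check\gamma_j)=\sup_{\mathcal P(C)}\mathbb E\min\{T(\check\gamma_j-\gamma_j)^2,\,C\}.$$

### 4.1 Lower bound

**Theorem 1** (Lower bound)**.** *Under Assumptions 1–3, for every $\tau>0$,*
$$\lim_{C\to\infty}\liminf_{N\to\infty}\ \inf_{\check\gamma_j}\operatorname{Risk}_C(\check\gamma_j)\ge V_j.$$
*This remains true if it is known that $e_t\sim N(0,I_N)$.*

### 4.2 Attaining the bound

We now impose
$$1-\alpha_r<\tau<2\alpha_r.\tag{10}$$
The left inequality is condition (9) of UY. The right one is necessary for the loading error bound in their Theorem 2 to vanish.

**Theorem 2** (Rotation-corrected estimator)**.** *Suppose that Assumptions 1–3 and (10) hold. For every $\varepsilon>0$ there is $\eta>0$ such that the estimator (9) satisfies, for all $C$,*
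$$\limsup_{N\to\infty}\operatorname{Risk}_C(\hat\gamma_j)\le V_j+\varepsilon.$$

Theorems 1 and 2 identify $V_j$ as the *local asymptotic minimax risk*. For comparison, let $\hat\gamma^{\mathsf{PC}}$ be the coefficients from regressing $y_t$ on the full-sample PC factors. Their signs are chosen so that the $(k,k)$ PC loadings are nonnegative.

**Theorem 3** (PC)**.** *Suppose that Assumptions 1–3 and (10) hold, with or without the restriction $\|b_k\|_0\le s_k$. Along every sequence in $\mathcal P(C)$,*
$$\sqrt T(\tilde\gamma_j-\gamma_j)\to_dN(0,V_j^{\mathsf{PC}}),$$
*where (2) is evaluated at $\gamma^0$. If in addition $3\tau>4(1-\alpha_r)$, the same holds for $\hat\gamma_j^{\mathsf{PC}}$.*

### 4.3 Exact and approximate sparsity

**Corollary 1** (sWF model)**.** *Suppose that Assumptions 1–3 and (10) hold, that $s_k=N_k$ for all $k$, and that no exponent is twice another. Then the local asymptotic minimax risk for $\gamma_j$ is*
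$$\sigma_u^2+(\gamma_j^0)^2/2+\sum_{k:\,2\alpha_k<\alpha_j}(\gamma_k^0)^2.$$
*It equals $\sigma_u^2+(\gamma_j^0)^2/2$ for all $j$ and $\gamma^0$ if and only if $\alpha_1<2\alpha_r$.*

The improvement on (2) can be arbitrarily large in relative terms. With $r=2$, $\alpha_1<2\alpha_2$, and $\gamma_1^0=0$, the variance falls from $\sigma_u^2+(\gamma_2^0)^2$ to $\sigma_u^2$.

**Corollary 2** (Approximate sparsity)**.** *Replace $\|b_k\|_0\le s_k$ in (3) by $\|b_k\|_1\le MN_k$. Under Assumptions 1 and 3 and condition (10), the local asymptotic minimax risk is $V_j^{\mathsf{PC}}$ for all distinct exponents.*

**Remark 1.** The least favorable distributions contain nonzero loadings of size at most a multiple of $\ell^2/\sqrt T$. Assumption 2 of UY permits them. A minimum-signal condition that excludes them defines a smaller class, to which Theorem 1 need not apply.

**Remark 2.** The results concern individual coefficients. The common component $\gamma'f_t$ is invariant to rotation, and we claim no gain for it.

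## 5 Conclusion

We have found the exact first-order value of sparse orthogonal loadings for estimating regression coefficients on weak factors, under Assumptions 1–3 and (10). Sparsity removes the rotation cost of a weaker factor $k$ when $\alpha_j<2\alpha_k$ and $s_k=o(N_k\sqrt{\log N})$. It removes none of that cost when $\alpha_j>2\alpha_k$ or $s_k\gg N_k\sqrt{\log N}$. Formula (7) covers the transition in $s_k$.

Three cases remain open: tied exponents, the boundary $\alpha_j=2\alpha_k$ with $s_k\asymp N_k$, and the exact bound under serial dependence. We have no closed form for $\Omega_{jk}$. The estimator is designed to prove attainability, and its finite-sample behavior has not been examined.

## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics 34*, 122–148.

Armstrong, T. B., P. Kline, and L. Sun (2025). Adapting to misspecification. *Econometrica 93*.

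Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Annals of Statistics 12*, 864–879.

Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics 38*, 100–145.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Casella, G. and W. E. Strawderman (1981). Estimating a bounded normal mean. *Annals of Statistics 9*, 870–878.

Cui, C., Y. Chen, J. Ouyang, and G. Xu (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. *arXiv:2602.22590*.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics 19*, 633–667.

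Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? *arXiv:2407.03616*.

Freyaldenhoven, S. (2020). Identification through sparsity in factor models. *Federal Reserve Bank of Philadelphia, WP20-25*.

Janková, J. and S. van de Geer (2021). De-biased sparse PCA: Inference and testing for eigenstructure of large covariance matrices. *arXiv:1801.10567*.

Jiang, P., Y. Uematsu, and T. Yamagata (2026). Revisiting asymptotic theory for principal component estimators of approximate factor models. *arXiv:2311.00625*.

Koltchinskii, V., M. Löffler, and R. Nickl (2020). Efficient estimation of linear functionals of principal components. *Annals of Statistics 48*, 464–490.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. *arXiv:2401.06350*.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*.

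Uematsu, Y. and T. Yamagata (2021). Estimation of sparsity-induced weak factor models. Manuscript, October 2021. Published in *Journal of Business & Economic Statistics 41* (2023).

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electronic Journal of Statistics 13*, 2970–3008.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Wei, J. and Y. Zhang (2024). Can principal component analysis preserve the sparsity in factor loadings? *arXiv:2305.05934*.

---

# Supplementary Material

Write $\sigma_k=\|b_k\|$, $H=W'B$, and $J=H^{-1}$. In the upper bound proofs, stochastic orders refer to an arbitrary sequence in $\mathcal P(C)$. Condition (10) is used through
$$1+N/n=o_*(N_r),\qquad\sqrt T=o_*(N_r).\tag{A.1}$$

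## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* Take $e_t\sim N(0,I_N)$.

(First step: a prior in the limit problem.) Suppose that $h=(h_0,h_j,\dots,h_r)$ is observed with independent Gaussian errors of variances $\sigma_u^2,1/2,1,\dots,1$. The target is
$$\vartheta(h)=h_0+\sum_{k\ge j}\gamma_k^0h_k.$$
Bayes risks add over independent blocks of coordinates. For an unrestricted coordinate, a diffuse prior has Bayes risk close to the error variance. On the block $\mathcal K$, approximate a least favorable prior for (6).

Hence, for any $\varepsilon>0$, there is a finitely supported prior with Bayes risk at least $V_j-\varepsilon$. By continuity we may require $|h_k|<\rho_{jk}$ when $\rho_{jk}>0$, and $h_k=0$ when $\rho_{jk}=0$. Fix $h$ in its support.

(Second step: the loadings.) Take constants $\beta<M$ and $c<1$, close to $M$ and $1$. Choose disjoint sets $\mathcal S_k\ni k$ of sizes $n_k=\lfloor d_k^2N_k/\beta^2\rfloor$. Let $b_k^0$ equal $\beta$ on $\mathcal S_k$ and zero elsewhere.

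For $k>j$, put $t_k=\beta n_kh_k/(cn_j)$. Draw $\zeta_{ik}$, $i\in\mathcal S_j$, independently from the law $\pi_{t_k}$ of Lemma 5. The same family $\{\pi_t\}$ is used for all support points of the prior. Take $\zeta_{ik}=0$ if $\rho_{jk}=0$ or $i\notin\mathcal S_j$. Define
$$z_{ik}=c(\zeta_{ik}-t_k)T^{-1/2}\,1\{i\in\mathcal S_j\}.$$
Let $B^\natural$ have columns $b_k^0+z_k$ for $k>j$ and $b_k^0$ otherwise.

By Lemma 5, $\|z_k\|_0\le\bar s_k+o_p(N_k)$, where $\bar s_k=O(N_k\ell)$; we set $\bar s_k=0$ if $\rho_{jk}=0$. Also $\|z_k\|_{\max}\le3\ell^2/\sqrt T$. The sum $\sum_{\mathcal S_j}(\zeta_{ik}-t_k)$ has mean $-n_jt_k+o(N_k)$ and variance $O(N_k\ell^5)$. For $j<l<k$, we have $z_l'z_k=O_p(N_k\ell^5/T)$. Therefore, for all $l<k$,
$$\frac{b_l^{\natural\prime}b_k^\natural}{\|b_k^\natural\|^2}=-1\{l=j\}\frac{h_k}{\sqrt T}+o_p(T^{-1/2}).\tag{A.2}$$

Apply Gram–Schmidt, without normalization, to the columns of $B^\natural$ in the order $r,r-1,\dots,1$. Then multiply column $j$ by $1+h_j/\sqrt T$. Call the result $B=B^\natural L$. Divide the $k$th normal equation of each projection by $\|b_k^\natural\|^2$. By (A.2), the coefficient matrix becomes $I+o_p(1)$, and so
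$$L=\Lambda_h+o_p(T^{-1/2}),\qquad\Lambda_h=I+T^{-1/2}\sum_{k\ge j}h_k\iota_k\iota_j'.$$

The columns of $B$ are orthogonal. Gram–Schmidt adds only $o_p(N_k)$ nonzero entries to column $k$, because they come from weaker columns. The entries of $B$ differ from those of $(b_1^0,\dots,b_r^0)$ by $o_p(1)$, uniformly. Moreover, $\|b_k\|^2=d_k^2N_k(1+o_*(1))$. Thus $B\in\mathcal B$ with high probability.

(Third step: a change of factors.) Let $B^\zeta$ have columns $b_k^0+c\zeta_k/\sqrt T$ for $k>j$ and $b_k^0$ otherwise. Then $B^\natural=B^\zeta L_0$, where
$$L_0=I-\sum_{k>j}\frac{ct_k}{\beta\sqrt T}\,\iota_j\iota_k'=I+o(T^{-1/2}).$$
Put $\Lambda=L_0L$, $G_t=\Lambda f_t$, and $\gamma=\Lambda'(\gamma^0+h_0\iota_j/\sqrt T)$. Model (1) becomes
$$x_t=B^\zeta G_t+e_t,\qquad y_t=(\gamma^0+h_0\iota_j/\sqrt T)'G_t+u_t,$$
and
$$\sqrt T(\gamma_j-\gamma_j^0)=\vartheta(h)+o_p(1).\tag{A.3}$$
For large $C$, the resulting distribution belongs to $\mathcal P(C)$ with high probability.

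Given $\zeta$, replacing $\Lambda$ by $\Lambda_h$ changes the law of $G=(G_t)_{t\le T}$ by a Kullback–Leibler divergence of order $T\|\Lambda-\Lambda_h\|^2=o_p(1)$. At a cost of $o(1)$ in total variation, we may therefore take $(G,y)$ independent of $\zeta$, with $G_t\sim N(0,\Lambda_h\Lambda_h')$. Denote this law of $(G,y)$ by $P_h$.

(Fourth step: the panel adds no information.) Reveal $G$ to the statistician. Given $(G,y)$, only the series in $\mathcal S_j$ depend on $\zeta$. For series $i$, a sufficient statistic is Gaussian with mean $(\zeta_{ik})_{k>j}$. Its covariance is $c^{-2}$ times the inverse sample second-moment matrix of $(G_{tk})_{k>j}$. With high probability, this covariance dominates the identity.

On that event, the statistic can be generated from $(\zeta_{ik})_{k>j}+N(0,I)$ by adding independent noise. By Lemma 5(iii), the conditional law of the panel given $(G,y)$ is within $o(1)$ in total variation of a law that does not depend on $h$. Any estimator thus behaves asymptotically like a randomized estimator based on $(G,y)\sim P_h$.

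The family $P_h$ is the local version of a smooth Gaussian family of fixed dimension. Its scores at zero are $G_{tj}u_t/\sigma_u^2$, $G_{tj}^2-1$, and $G_{tj}G_{tk}$ for $k>j$. Its information matrix is $\operatorname{diag}(\sigma_u^{-2},2,1,\dots,1)$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), its likelihood ratios converge jointly to those of the experiment in the first step. They are uniformly integrable by contiguity. The Bayes risks under our finite prior therefore converge.

Finally, clipping an estimate to the convex hull of the values of $\vartheta(h)$ reduces its loss. After clipping, truncation at a large $C$ has no effect. The truncated loss is Lipschitz, so the error in (A.3) is negligible. The limiting risk is at least $V_j-\varepsilon$. □

### A.2 Proof of Theorem 2

*Proof.* Write $S=S^{(3)}$ and $\bar u=T_3^{-1}\sum_{I_3}f_tu_t$. The matrix $W$ is independent of block $I_3$, and $\|W\|^2=O_p(1/N_r)$. By (A.1),
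$$\tilde S^{(3)}=HSH'+o_*(T^{-1/2}),\qquad T_3^{-1}\sum_{I_3}\tilde f_ty_t=H(S\gamma+\bar u)+o_*(T^{-1/2}).$$
Hence $H'\hat\beta=\gamma+\bar u+o_*(T^{-1/2})$. By Lemma 1, the following hold up to $o_*(T^{-1/2})$, the last one for $k>j$:
$$H_{jj}\hat\beta_j=\gamma_j+\bar u_j+\sum_{k>j}S^{(1)}_{jk}\hat\beta_k,\qquad\tilde S^{(3)}_{jj}=H_{jj}^2S_{jj},\qquad\tilde S^{(3)}_{jk}=S_{jk}-S^{(1)}_{jk}.$$
Substitution gives
$$\tilde\gamma_j-\gamma_j=\bar u_j+\frac{\gamma_j}2(S_{jj}-1)+\sum_{k>j}\gamma_kS_{jk}+o_p(T^{-1/2}).\tag{A.4}$$

By Lemma 4, $Y_k=\sqrt{T_3}S_{jk}+h_k+o_p(1)$. Here $h_k$ depends only on the first two blocks, and $|h_k|\le(1-\eta)^{-2}\rho_{jk}+o_p(1)$. Consequently,
$$\sqrt{T_3}(\hat\gamma_j-\gamma_j)=\sqrt{T_3}\Big\{\bar u_j+\frac{\gamma_j^0}2(S_{jj}-1)+\sum_{k>j,\,k\notin\mathcal K}\gamma_k^0S_{jk}\Big\}+\chi(Y)-\sum_{k\in\mathcal K}\gamma_k^0h_k+o_p(1).$$

The variables $\sqrt{T_3}\bar u_j$, $\sqrt{T_3}(S_{jj}-1)$, and $\sqrt{T_3}S_{jk}$ converge to independent normals with variances $\sigma_u^2$, $2$, and $1$. They are independent of $(h_k)$.

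Along any subsequence on which $(h_k)$ converges in law, the limiting second moment is therefore at most (7), with $\mathcal R_j$ replaced by the largest risk of $\chi$ over $|h_k|\le(1-\eta)^{-2}\rho_{jk}$. That risk is continuous in $h$, so its maximum tends to $\mathcal R_j$ as $\eta\to0$. The truncated loss is bounded and continuous, and the sequence of distributions was arbitrary. This proves the claim. □

### A.3 Proof of Theorem 3

*Proof.* Expansion (A.4) did not use sparsity, and it proves the first claim.

For the second, apply Lemma 1 to the full sample and use the notation of its proof. With $u=(u_1,\dots,u_T)'$,
$$\hat\gamma_j^{\mathsf{PC}}=\hat p_j'(P\gamma+u/\sqrt T).$$
Equation (B.1) and bounds (ii) and (iii) in that proof give $\hat p_j'(\tilde p_k-p_k)=o_*(T^{-1/2})$. Also $\hat p_j'\tilde p_k=\hat\lambda_jH_{jk}/\sigma_k^2$. Thus, for $k\ne j$,
$$\hat p_j'p_k=1\{k>j\}S_{jk}+o_*(T^{-1/2}).$$

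Again by (B.1),
$$\|\hat p_j-H_{jj}p_j\|^2=O_p\big(T^{-1}+N_r^{-1}+N^2/(TN_r)^2\big)=o_p(T^{-1/2}),$$
where the last step uses $3\tau>4(1-\alpha_r)$. Since $\|\hat p_j\|=1$, it follows that $\hat p_j'p_j=S_{jj}^{1/2}+o_p(T^{-1/2})$. The $(j,j)$ PC loading is $b_{jj}+o_p(1)$, so the sign conventions agree with high probability. Finally, $u$ is independent of $(\hat p_j,p_j)$, so $(\hat p_j-p_j)'u=o_p(1)$. We obtain (A.4) with full-sample averages. □

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* By (5), $\rho_{jk}=0$ when $\alpha_j<2\alpha_k$. All other radii are infinite. Apply Theorems 1 and 2. □

*Proof of Corollary 2.* Use the construction in A.1 with $s_k=N_k\ell$. Every radius is then infinite. The constructed loadings satisfy $\|b_k\|_1=\beta n_k+o_p(N_k)$, which is at most $MN_k$ with high probability. This gives the lower bound, and Theorem 3 gives the upper bound. □

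## B Related Lemmas and the Proofs

Lemmas 1, 2, and 4 assume the conditions of Theorem 2. The first two do not use sparsity. We choose signs so that $H_{kk}\ge0$. By Lemma 2(a) and (3), this agrees with Section 3 with high probability.

**Lemma 1.** *Compute $W$ from a fixed set of $n$ dates, where $\lfloor T/\ell\rfloor\le n\le T$. Let $S$ be the average of $f_tf_t'$ over these dates. Then $\hat\lambda_k/\sigma_k^2$, $H_{kk}$, and $J_{kk}$ are all $1+o_*(1)$. For $l<k$,*
$$H_{kl}=-S_{lk}+o_*(T^{-1/2}),\qquad H_{lk}=\frac{\sigma_k^2}{\sigma_l^2}\{S_{lk}+o_*(T^{-1/2})\},$$
$$J_{kl}=S_{lk}+o_*(T^{-1/2}),\qquad J_{lk}=O_p(n^{-1/2}N_k/N_l).$$

*Proof.* Write $B=VD$ with $D=\operatorname{diag}(\sigma_k)$. Stack the observations and divide by $\sqrt n$ to get $\bar X=PDV'+\bar E$, where $P'P=S$. The net argument for sub-Gaussian matrices (Vershynin, 2018, Section 4.4) gives $\|\bar E\|^2=O_p(1+N/n)$. Also $\|\bar EV\|=O_p(1)$. Weyl's inequality and (A.1) give the claim for $\hat\lambda_k$.

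Put $\tilde P=P+\bar EVD^{-1}$ and $R=\bar E(I-VV')\bar E'$. Then $\bar X\bar X'=\tilde PD^2\tilde P'+R$. Its $k$th unit eigenvector is $\hat p_k=\bar Xw_k$, and $H'\iota_k=D^2\tilde P'\hat p_k/\hat\lambda_k$. The eigenvector equation yields
$$\hat p_k=(I-R/\hat\lambda_k)^{-1}\tilde PH'\iota_k,\qquad\hat\lambda_kD^{-2}H'\iota_k=KH'\iota_k,\tag{B.1}$$
where $K=\tilde P'(I-R/\hat\lambda_k)^{-1}\tilde P$. Both $\|R\|/\hat\lambda_k$ and $\|\tilde P-P\|$ are $o_*(1)$. Hence $K=I+o_*(1)$ and $\|H'\iota_k\|=1+o_*(1)$.

Expand the inverse in a Neumann series, and let $R_q=(R/\|R\|)^q$. The matrix $P$ is Gaussian and independent of $\bar E$. Conditioning on $\bar E$ gives, uniformly in $q\ge0$:

1. (i) $\mathbb E|p_i'R_qp_l|\le n^{-1/2}$ for $i\ne l$;
2. (ii) $\mathbb E|p_i'R_q(\tilde p_l-p_l)|=O((nN_r)^{-1/2})$;
3. (iii) $|(\tilde p_i-p_i)'R_q(\tilde p_l-p_l)|\le\|\tilde P-P\|^2=O_p(1/N_r)$.

Summing the series gives $K_{il}=S_{il}+o_*(T^{-1/2})$ for $i\ne l$. Row $i$ of the second equation in (B.1) is
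$$(\hat\lambda_k/\sigma_i^2-K_{ii})H_{ki}=\sum_{l\ne i}K_{il}H_{kl}.$$
The coefficient on the left is $-1+o_*(1)$ for $i<k$, and $(\sigma_k^2/\sigma_i^2)(1+o_*(1))$ for $i>k$. So the off-diagonal entries of $H$ are $O_p(n^{-1/2})$, and $H_{kk}=1+o_*(1)$. The right side is then $S_{ik}+o_*(T^{-1/2})$, which proves the formulas for $H$.

In particular, $H_{ki}=O_p(n^{-1/2}\min\{1,N_i/N_k\})$ for $i\ne k$. Since
$$\min\{1,N_l/N_k\}\min\{1,N_i/N_l\}\le\min\{1,N_i/N_k\},$$
a Neumann expansion around the diagonal of $H$ gives the formulas for $J$. □

For the next lemma, fix $k>j$. Let $\mathbb E_2$ denote expectation given the first two blocks. Put $A=BJ$ and $\Delta=\hat A-A$, with rows $\Delta_i$. Define $\nu=\sqrt{T_3}\,\mathbb E_2\xi_t$ and $m=\hat m+\nu$. Let $\Gamma$ be the conditional covariance matrix of $\xi_t$.

**Lemma 2.**

*(a) $\|\Delta\|_{\mathrm F}^2=o_*(N_r)$, $\max_i\|\Delta_i\|=o_*(1)$, $\|\hat A-B\|_{\max}=o_*(1)$, and $\|\hat a_j\|^2=O_p(N_j)$.*

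*(b) $\sqrt T\,\hat a_j'b_k=\sigma_k^2\sqrt T\,S^{(1)}_{jk}+o_*(N_k)$.*

*(c) $\|\nu\|_{\max}=O_p(\ell)$, and $m=\sqrt{T_3}J_{kk}b_k+v$ with $\|v\|^2=o_*(N_k)$.*

*(d) $\max_i\Gamma_{ii}\le1+o_*(1)$. With high probability, $\Gamma\preceq C_0(I+\Delta\Delta')$ for a constant $C_0$.*

*Proof.* Lemma 1 gives, for every column $l$,
$$\|a_l-J_{ll}b_l\|^2=\sum_{i\ne l}\sigma_i^2J_{il}^2=o_*(N_l/T).\tag{B.2}$$
Thus $\|AW'\|\le2r$ with high probability. We have $x_t=A\tilde f_t+\tilde e_t$, where $\tilde e_t=(I-AW')e_t$. Given block $I_1$, the vectors $\tilde f_t$ and $\tilde e_t$ at other dates have bounded sub-Gaussian norms.

Their cross-moment matrix is $\Theta=(I-AW')\Sigma_eW$, where $\Sigma_e=\operatorname{Var}(e_t)$. Its $l$th column has norm $O_p(N_l^{-1/2})$. Let $\Xi=n^{-1}\sum_{I_2}\tilde e_t\tilde f_t'-\Theta$. Variance calculations and Bernstein's inequality give
$$\|\Xi\|_{\mathrm F}^2=O_p(N/n),\qquad\|b_k'\Xi\|=O_p(\sigma_k/\sqrt n),\qquad\|\Xi\|_{\max}=O_p(\sqrt{\ell/n}).$$

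Write $\tilde S=\tilde S^{(2)}$. It differs from the conditional covariance of $\tilde f_t$ by $O_p(n^{-1/2})$. Its diagonal entries are $1+o_*(1)$, and its other entries are $O_p(n^{-1/2})$. Hence
$$\|\Theta\tilde S^{-1}\iota_l\|=O_p\big(N_l^{-1/2}+(nN_r)^{-1/2}\big).\tag{B.3}$$

Since $\Delta=(\Theta+\Xi)\tilde S^{-1}$, part (a) follows from (A.1). For (b), note that $a_j'b_k=\sigma_k^2J_{kj}$ and $b_k'\Delta\iota_j=O_p(1+\sigma_k/\sqrt n)$.

Next,
$$\mathbb E_2\xi_t=\Theta\tilde S^{-1}\iota_k-\Delta\iota_k+\Delta\,O_p(n^{-1/2})=-\Xi\tilde S^{-1}\iota_k+\Delta\,O_p(n^{-1/2}),$$
where the $O_p$ term is an $r$-vector. The second expression bounds $\|\nu\|_{\max}$. The first, together with (B.2), (B.3), and (A.1), bounds $v$. This proves (c).

Finally, $\xi_t=(\tilde e_t-\Delta\tilde f_t)\,\iota_k'\tilde S^{-1}\tilde f_t$. Cauchy–Schwarz and the sub-Gaussian fourth-moment bounds give the matrix inequality in (d). They also show that $\xi_{ti}-e_{ti}f_{tk}$ has conditional $L^2$ norm $o_*(1)$, uniformly in $i$. Since $\mathbb E\,e_{ti}^2f_{tk}^2\le1$, the diagonal bound follows. □

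For an entire function $F$, define $\|F\|_\mu^2=\sum_{p\ge0}F^{(p)}(\mu)^2/p!$. On polynomials of degree at most $p$, differentiation $\partial$ has norm at most $\sqrt p$ for each $\|\cdot\|_\mu$. Taylor's formula then gives
$$\|F\|_\mu=\|e^{\mu\partial}F\|_0\le e^{|\mu|\sqrt p}\|F\|_0.\tag{B.4}$$

**Lemma 3.** *Let $\alpha_k<\alpha_j<2\alpha_k$, and let $N$ be large. Then (5) holds. The polynomial $g$ of Section 3.2 satisfies $g'(0)\ge(1-\eta)^2\Omega_{jk}$ and $\|g\|_0^2=o_*(N_k^2/N_j)$. Uniformly in $|\mu|\le\ell^2$,*
$$|g(\mu)|\le1+1/N,\qquad|g^{(p)}(\mu)|\le\ell^{3p}\ \ (p\ge1),\qquad\|g\|_\mu^2=o_*(N_k).$$

*Proof.* Let $\lambda^2=(2\alpha_k-\alpha_j)\ell$. The function $\omega(y)=e^{\lambda^2/2}\sin(\lambda y)$ is feasible and has $g_\omega(\mu)=\sin(\lambda\mu)$. This gives the lower bound in (5).

Now let $\omega$ be any feasible function. Then $g_\omega$ is entire, and Parseval's identity for Hermite polynomials gives $\|g_\omega\|_\mu^2=\mathbb E\,\omega(\mu+Z)^2$. The inequality $\phi(y)\le\frac{\sqrt e}2\int_{-1}^1\phi(y-s)\,ds$ and the constraint in (4) imply
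$$\|g_\omega\|_0^2\le N_k^2\ell^2/N_j,\qquad\|g_\omega\|_\mu^2\le2N_k\ell^4\quad(|\mu|\le\ell^2-1).\tag{B.5}$$

Fix $|\mu|\le\ell^2-\sqrt\ell$. On the disc $|z|\le\sqrt\ell$, Cauchy–Schwarz gives $|g_\omega(\mu+z)|\le\|g_\omega\|_\mu e^{|z|^2/2}\le e^{2\ell}$. On its real diameter the bound is one. In either half-disc, the harmonic measure of the semicircle seen from $z$ is
$$\frac2\pi\left|\arg\frac{\sqrt\ell+z}{\sqrt\ell-z}\right|\le\frac{4|z|}{\pi\sqrt\ell}.$$
Subharmonicity of $\log|g_\omega|$ therefore gives $|g_\omega(\mu+z)|\le e^{3\sqrt\ell|z|}$. Cauchy's estimate with radius $p/(3\sqrt\ell)$ yields
$$|g_\omega^{(p)}(\mu)|\le(9\sqrt\ell)^p\qquad(p\le3\ell).\tag{B.6}$$
Taking $p=1$ completes (5). For $p>3\ell$, (B.5) gives $|g_\omega^{(p)}(\mu)|\le N\sqrt{p!}\le(2\sqrt p)^p$.

Let $F(\mu)=g_\omega((1-\eta)\mu)$, and split the series for $\|F\|_\mu^2$ at $p=\varepsilon\ell$. By (B.6), the initial part is at most $(81e/\varepsilon)^{\varepsilon\ell}$. This is an arbitrarily small power of $N$ if $\varepsilon$ is small. The remainder is at most $(1-\eta)^{2\varepsilon\ell}\|g_\omega\|_{(1-\eta)\mu}^2$. With (B.5), this proves both norm bounds for $F$.

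Finally, (B.4), applied to each omitted Taylor term, gives for $|\mu|\le\ell^2$
$$\|F-g\|_\mu\le N\sum_{p>\ell^5}(1-\eta)^pe^{\ell^2\sqrt p}\le1/N.$$
In particular, $|F^{(p)}(\mu)-g^{(p)}(\mu)|\le\sqrt{p!}/N$. Since $g$ has degree at most $\ell^5$, all the claims follow. □

**Lemma 4.** *For $k\in\mathcal K$,*
$$Q_{jk}=\sqrt{T_3}\,S^{(1)}_{jk}+h_k+o_p(1),$$
*where $h_k$ depends only on the first two blocks and $|h_k|\le(1-\eta)^{-2}\rho_{jk}+o_p(1)$.*

*Proof.* Here $\alpha_j<2\alpha_k$ and $s_k=O(N_k\sqrt\ell)$. Let $\mathcal I=\{i:|\hat m_i|\le\ell^2/2\}$. We work on the event $\|\nu\|_{\max}\le\ell^2/4$, which has high probability. Then $|m_i|\le\ell^2$ on $\mathcal I$, and $|m_i|\ge1$ outside it. On $\mathcal I$ we have $\psi_i(0)=\psi_i'(0)=0$. Lemma 3 gives, for every $i$,
$$|\psi_i(m_i)|\le\ell^6m_i^2,\qquad|\psi_i'(m_i)|\le\ell^6\min\{1,|m_i|\}.\tag{B.7}$$

(First step: an orthogonal expansion.) Formula (8) applies the operator $\prod_{I_3}(1+\xi_{ti}\partial/\sqrt{T_3})$ to $\psi_i$ at $\hat m_i$. Centering each factor gives
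$$\hat\psi_i=\sum_{\mathcal A\subset I_3}T_3^{-|\mathcal A|/2}c_{i,|\mathcal A|}\prod_{t\in\mathcal A}(\xi_{ti}-\mathbb E_2\xi_{ti}),\tag{B.8}$$
where
$$c_{ip}=[\Phi_{ip}(\partial)\psi_i^{(p)}](m_i),\qquad\Phi_{ip}(z)=(1+\nu_iz/T_3)^{T_3-p}e^{-\nu_iz}.$$
Only $p\le\ell^5$ contributes. For such $p$ and $|z|\le2\ell^3$, we have $|\Phi_{ip}(z)-1|\le\epsilon$ with $\epsilon=O(\ell^{10}/T)$. The $q$th Taylor coefficient of $\Phi_{ip}$, $q\ge1$, is therefore at most $\epsilon(2\ell^3)^{-q}$ in absolute value. Lemma 3 then gives
$$|c_{ip}-\psi_i^{(p)}(m_i)|\le2\epsilon\ell^{3p}.\tag{B.9}$$
Minkowski's inequality and $\|\partial\|\le\ell^{5/2}$ give
$$\Big(\sum_{p\ge2}c_{ip}^2/p!\Big)^{1/2}\le1\{i\in\mathcal I\}\sum_{q\ge0}(2\ell^3)^{-q}\|g^{(q)}\|_{m_i}\le2\cdot1\{i\in\mathcal I\}\|g\|_{m_i}.\tag{B.10}$$

(Second step: the mean.) Let $\mathcal S$ be the support of $b_k$. By (B.9), replacing $c_{i0}$ by $\psi_i(m_i)$ changes $\mathbb E_2\sum_i\hat a_{ij}\hat\psi_i$ by $O_p(N\epsilon)=o_*(N_k)$. Outside $\mathcal S$ we have $m_i=v_i$. By (B.7), these indices contribute $O_p(\ell^6\|v\|^2)=o_*(N_k)$.

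On $\mathcal S$, we have $\sum_{\mathcal S}|v_i|\le\sqrt{s_k}\|v\|=o_*(N_k)$. Lemmas 1 and 2 give
$$\sum_{i\in\mathcal S}\hat a_{ij}m_i=\sigma_k^2\sqrt{T_3}\,S^{(1)}_{jk}+o_*(N_k).$$
Thus $\mathbb E_2Q_{jk}=\sqrt{T_3}S^{(1)}_{jk}+h_k+o_p(1)$, where
$$h_k=-\frac1{\hat\lambda_kg'(0)}\sum_{i\in\mathcal S\cap\mathcal I}\hat a_{ij}g(m_i),\qquad|h_k|\le\frac{(M+o_p(1))s_k}{(1-\eta)^2d_k^2N_k\Omega_{jk}}.$$

(Third step: the variance.) Terms of (B.8) with different sets $\mathcal A$ are conditionally uncorrelated, also across $i$. Let $\mathbf c_p=(\hat a_{ij}c_{ip})_{i\le N}$. The conditional variance of $\hat\lambda_kQ_{jk}$ is at most
$$\sum_{1\le p\le\ell^5}\mathbf c_p'\Gamma^{\circ p}\mathbf c_p/p!.$$
We show that this is $o_*(N_k^2)$.

For $p=1$, (B.7) and (B.9) give $\|\mathbf c_1\|^2=O_p(\ell^{13}N_k)$. Lemma 2 gives $\|\Gamma\|=o_*(N_r)$. This term is $o_*(N_k^2)$.

For $p\ge2$, the Schur product theorem and Lemma 2 give, with high probability,
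$$\Gamma^{\circ p}\preceq C_0^p\{2^pI+(\Delta\Delta')^{\circ p}\}.\tag{B.11}$$
Choose a fixed $p_0\ge2$ such that $\sum_i\|\Delta_i\|^{2p_0}\le1$ with high probability. This is possible by Lemma 2(a).

For $2\le p\le p_0$, the $c_{ip}$ are bounded by a power of $\ell$. Also
$$\mathbf c_p'(\Delta\Delta')^{\circ p}\mathbf c_p\le\|\mathbf c_p\|_{\max}^2\|\Delta\|_{\mathrm F}^4.$$
These terms are bounded by a power of $\ell$ times $\|\hat a_j\|^2+\|\Delta\|_{\mathrm F}^4$. This is $o_*(N_k^2)$ because $\alpha_j<2\alpha_k$.

For $p>p_0$, use Schur's inequality $\|P_1\circ P_2\|\le\|P_1\|\max_i(P_2)_{ii}$ for positive semidefinite matrices. By (B.11) and Lemma 2(d),
$$\|\Gamma^{\circ p}\|\le\|\Gamma^{\circ p_0}\|(1+o_*(1))^{\ell^5}=O_p(1),$$
uniformly in $p\le\ell^5$. By (B.10), the remaining terms sum to $O_p(\sum_{\mathcal I}\hat a_{ij}^2\|g\|_{m_i}^2)$.

If $|m_i|\le\ell^{-3}$, then (B.4) gives $\|g\|_{m_i}\le e\|g\|_0$. There are at most $s_k+\ell^6\|v\|^2$ other indices. The sum is therefore
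$$O_p\Big(N_j\|g\|_0^2+\ell N_k\sup_{|\mu|\le\ell^2}\|g\|_\mu^2\Big)=o_*(N_k^2)$$
by Lemma 3. Chebyshev's inequality completes the proof. □

The last lemma uses the notation of A.1 and does not require (10).

**Lemma 5.** *Fix $k>j$ and $0<\bar h<\rho_{jk}$. Take $\beta$ and $c$ sufficiently close to $M$ and $1$, and put $\theta=\beta n_k\bar h/(cn_j)$. There are numbers $\bar s_k=O(N_k\ell)$ with $\limsup(n_k+\bar s_k)/s_k<1$, and probability laws $\pi_t$, $|t|\le\theta$, on $[-2\ell^2,2\ell^2]$, such that, uniformly in $t$:*

*(i) $\pi_t(\{t\})\ge1-\bar s_k/n_j$;*

*(ii) the mean of $\pi_t$ is $o(\theta)$;*

*(iii) the total variation distance between $(\pi_t*\phi)^{\otimes n_j}$ and $(\pi_0*\phi)^{\otimes n_j}$ tends to zero.*

*Proof.* (Case $\alpha_j\ge2\alpha_k$.) Take $\bar s_k=c_0\min\{s_k,N_k\ell\}$ with $0<c_0<1-d_k^2/\beta^2$, and put $\epsilon=\bar s_k/n_j$. Let $\pi_t$ place mass $1-\epsilon$ at $t$ and mass $\epsilon$ at $-t(1-\epsilon)/\epsilon$. Its mean is zero, and both atoms are $O(N_k/\bar s_k)=O(1)$. The Hermite expansion gives
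$$n_j\int\frac{(\pi_t*\phi-\phi)^2}\phi=n_j\sum_{p\ge2}\frac{(\int x^p\,d\pi_t)^2}{p!}=O\Big(\frac{N_k^4}{N_j\bar s_k^2}\Big).$$
This tends to zero; when $\alpha_j=2\alpha_k$, we use $s_k/N_k\to\infty$. All three claims follow.

(Case $\alpha_j<2\alpha_k$.) Put $\epsilon=N_k/N_j$ and $\mathcal V=N_k^2\ell^2/N_j$. Let $q$ be $\phi$ plus $\epsilon$ times the density of $U+Z$. By (4) and homogeneity, every $\omega\in L^2(q)$ satisfies
$$|g_\omega'(0)|\le\Omega_{jk}\max\Big\{\sup_{|\mu|\le\ell^2}|g_\omega(\mu)|,\ \mathcal V^{-1/2}\|\omega\|_{L^2(q)}\Big\}.$$

Apply the Hahn–Banach and Riesz theorems on $C[-\ell^2,\ell^2]\times L^2(q)$. They give a signed measure $\kappa$ on $[-\ell^2,\ell^2]$ and a function $\varphi$ such that $g_\omega'(0)=\int g_\omega\,d\kappa+\int\omega\varphi q$ for all $\omega$. Equivalently,
$$y\phi(y)=(\kappa*\phi)(y)+\varphi(y)q(y).\tag{B.12}$$
The total variation norm of $\kappa$ satisfies $\|\kappa\|\le\Omega_{jk}$, and $\int\varphi^2q\le\Omega_{jk}^2/\mathcal V$. Passing to odd parts, we may take $\kappa$ and $\varphi$ odd. The positive and negative parts $\kappa^\pm$ are then reflections of each other, each of mass $\|\kappa\|/2$.

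Let $\kappa_s^\pm$ denote their translates by $s$. Define
$$\pi_t=\frac1{\mathcal Z}\Big\{\delta_t+\int_{-\theta}^t\kappa_s^-\,ds+\int_t^\theta\kappa_s^+\,ds+2\epsilon\operatorname{Unif}[-\ell^2-1,\ell^2+1]\Big\},$$
where $\mathcal Z=1+\theta\|\kappa\|+2\epsilon$ does not depend on $t$.

Claim (i) holds with $\bar s_k=n_j(\theta\Omega_{jk}+2\epsilon)=O(N_k\sqrt\ell)$. Since $\rho_{jk}>0$ and $\Omega_{jk}\to\infty$, we have $N_k=o(s_k)$. Hence
$$\frac{n_k+\bar s_k}{s_k}\to\frac{\bar hM}{\rho_{jk}\beta c}<1$$
for $\beta$ and $c$ as stated.

Let $p_t=\pi_t*\phi$. By (B.12) and the construction,
$$\mathcal Z\,\partial_tp_t(y)=(\varphi q)(y-t),\qquad\mathcal Z\,p_t(y)\ge q(y-t).$$
The Fisher information of this path is at most $\Omega_{jk}^2/\mathcal V$. Integrating along the path gives
$$n_j\int(\sqrt{p_t}-\sqrt{p_0})^2\le\frac{n_j\theta^2\Omega_{jk}^2}{4\mathcal V}=O(1/\ell).$$
This proves (iii).

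Finally, $\pi_0$ is symmetric. By Cauchy–Schwarz, the derivative of the mean of $\pi_t$ is at most
$$\Big(\int\varphi^2q\Big)^{1/2}\Big(\int(y+t)^2q(y)\,dy\Big)^{1/2}=o(1)$$
in absolute value. This proves (ii). □
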